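# When Does Uniform Exploration Really Beat UCB?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simple regret of uniform sampling decreases exponentially, while that of UCB cannot go below a polynomial floor. We ask whether uniform sampling has any advantage before this floor is reached. We compare the two actual simple regrets, on the same Bernoulli problem and at the same round, with UCB recommending its most played arm. We first show that the expected simple regret of this recommendation never increases with time. We then show that on every problem it is at most a constant times that of uniform sampling, plus a polynomial term. The constant depends neither on the problem nor on the number of arms. For UCB1 the polynomial term can have any exponent below 4, and no exponent above 4. With three or more arms and many rounds, UCB1 is strictly better than uniform sampling on all sufficiently hard problems, and its worst-case simple regret is strictly smaller. With two arms this is impossible.

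## 1 Introduction and motivation

In a pure exploration problem, a forecaster samples $K$ arms for an unknown number $n$ of rounds and then recommends one of them. The gap between the best arm and the recommended one is the simple regret. Bubeck, Munos and Stoltz (2008) proved that a logarithmic cumulative regret forces the simple regret to be at least polynomial in $1/n$. On a fixed problem, uniform sampling must therefore end up beating the UCB1 strategy of Auer et al. (2002).

Their simulations pointed the other way. Uniform sampling came first with two arms, but with three or more it took the lead only at simple regrets below $10^{-10}$. The journal version (Bubeck et al., 2011) discusses this through upper bounds. For the most played arm of UCB1, these are of order $n^{-2}$ on a fixed problem and $\sqrt{K\ln n/n}$ in the worst case. The latter is worse than the bound $\sqrt{K\ln K/n}$ for uniform sampling.

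Upper bounds cannot say which of two forecasters is better. We ask instead: *is there any problem, and any round, at which uniform sampling is much better than UCB1 while the simple regret of UCB1 is still above its floor?* For Bernoulli arms the answer is no. The difference between two and three arms seen in the simulations also has an exact counterpart.

The closest work is by Imbens, Qin and Wager (2025). For $K\ge3$ Gaussian arms and known $n$, they build elimination designs with a better large-deviation exponent than uniform sampling on every fixed problem. Wang, Ariu and Proutiere (2024) rule this out for two Bernoulli arms. Such exponents vanish for UCB, and they do not describe the gaps of order $1/\sqrt n$ that determine the worst case. Bechhofer and Kulkarni (1982) match the error probability of uniform sampling with fewer Bernoulli samples, by a procedure designed for this purpose that also knows $n$. Our results concern the ordinary anytime UCB allocation.

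UCB itself has been studied at the two ends of the range we consider. For small gaps it samples almost evenly (Kalvit and Zeevi, 2021; Han, Khamaru and Zhang, 2024), which suggests a tie with uniform sampling at first order. For fixed gaps, its polynomial error probabilities were studied by Fan and Glynn (2021). Our comparison is uniform over the whole range and breaks the first-order tie.

**Structure of the paper:** Section 2 defines the two forecasters. Section 3 proves that the most played arm only improves with time. Section 4.1 contains the main theorem and Section 4.2 the strict improvement for $K\geq3$. Section 5 treats the worst case and gives lower bounds.

## 2 Problem setup, notation

There are $K\ge2$ Bernoulli arms with parameters $\mu_j\in[0,1]$. We write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. All reward sequences are drawn in advance. The sum and the average of the first $s$ rewards of arm $j$ are $S_j(s)$ and $\widehat\mu_j(s)$, and $N_{j,t}$ is its number of pulls in the first $t$ rounds. The cumulative regret is $R_n=\sum_j\Delta_jN_{j,n}$. All ties are broken by one *priority order* on the arms, drawn uniformly at random before the game.

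An *index strategy* pulls at round $t+1$ the arm maximizing $\Psi\big(t,N_{j,t},S_j(N_{j,t})\big)$. Here $\Psi=+\infty$ for an arm not yet pulled, and otherwise $\Psi$ is finite and strictly increasing in its last argument. The strategy UCB($\alpha$) uses the index
$$\widehat\mu_j(N_{j,t})+\sqrt{\frac{\alpha\ln t}{N_{j,t}}}\,,$$
and UCB1 is the case $\alpha=2$.

We recommend the *most played arm* $J_n$, with ties broken first by the empirical mean and then by priority. Its simple regret is $r_n=\Delta_{J_n}$.

Let $L_k$ be the arm maximizing $S_j(k)$. Throughout,
$$m=\lfloor n/K\rfloor .$$
Uniform sampling recommends $L_m$ and has simple regret $r_n^{\rm unif}=\Delta_{L_m}$. Hoeffding's inequality gives
$$\mathbb P\{L_m=j\}\le e^{-m\Delta_j^2}.\tag{1}$$

A random arm is *symmetric* if permuting the arms, together with their rewards and priority ranks, permutes it accordingly. A random time is symmetric if such permutations leave it unchanged. Stopping times refer to the history of the game, priority order included.

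Let $\tau_k$ be the first $t$ such that the arm to be pulled at round $t+1$ already has $k$ pulls, and call this arm $H_k$. Then $\tau_k$ is a symmetric stopping time with $\max\{k,K\}\le\tau_k\le Kk$. At time $\tau_k$ no arm has more than $k$ pulls, and the index prefers $H_k$ to the other arms with $k$ pulls. Hence $J_{\tau_k}=H_k$.

**Goal:** We compare $\mathbb Er_n$ with $\mathbb Er_n^{\rm unif}$, uniformly in $\mu_1,\dots,\mu_K$.

## 3 Links between successive recommendations

We start with an exchange argument that is classical in ranking and selection (Bahadur and Goodman, 1952). For $\mu_i>\mu_j$ and $y\ge0$, let
$$g_{ij}(y)=1-\theta_{ij}^{\,y},\qquad\text{where}\quad\theta_{ij}=\frac{\mu_j(1-\mu_i)}{\mu_i(1-\mu_j)}\in[0,1)\quad\text{and}\quad 0^0=1 .$$

**Lemma 1** *Let $A$ and $A'$ be symmetric random arms that depend only on the priority order and the first $k$ rewards of each arm. Assume that $S_{A'}(k)\ge S_A(k)$ always holds. Then for every function $h$,*
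$$\mathbb Eh(\Delta_A)-\mathbb Eh(\Delta_{A'})=\sum_{\mu_i>\mu_j}\big(h(\Delta_j)-h(\Delta_i)\big)\,\mathbb E\Big[g_{ij}\big(S_i(k)-S_j(k)\big)\,\mathbb I_{\{A'=i,\,A=j\}}\Big].$$
*In particular, this difference is nonnegative when $h$ is nondecreasing.*

**Proof:** Exchanging arms $i$ and $j$ is a bijection from $\{A'=i,A=j\}$ to $\{A'=j,A=i\}$. It multiplies the probability of a configuration by $\theta_{ij}^{S_i(k)-S_j(k)}$. Sum over the pairs of arms with distinct means. ■

The lemma compares arms with equal sample sizes, which an adaptive strategy seldom provides. But the most played arm can only change at a moment when two sample sizes are equal.

**Theorem 2** *For every index strategy, all bounded symmetric stopping times $1\le T\le T'$ and every nondecreasing $h$,*
$$\mathbb Eh(\Delta_{J_{T'}})\le\mathbb Eh(\Delta_{J_T}).$$
*In particular, $\mathbb Er_n$ is nonincreasing in $n$ on every Bernoulli problem.*

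**Proof:** Suppose that $J_{t+1}\ne J_t$, and let $k=N_{J_t,t}$. The arm pulled at round $t+1$ must be $J_{t+1}$. It did not already have $k$ pulls, since among such arms the index prefers $J_t$. So after round $t+1$ both arms have exactly $k$ pulls, no arm has more, and $S_{J_{t+1}}(k)\ge S_{J_t}(k)$.

Consequently, the event
$$E_{t,k}=\{T\le t<T',\ J_{t+1}\ne J_t,\ N_{J_t,t}=k\}$$
depends only on the priority order and the first $k$ rewards of each arm. Set $(A,A')=(J_t,J_{t+1})$ on $E_{t,k}$, and let both be the arm of top priority elsewhere. Lemma 1 gives
$$\mathbb E\big[\big(h(\Delta_{J_t})-h(\Delta_{J_{t+1}})\big)\mathbb I_{E_{t,k}}\big]\ge0 .$$
Summing over $t$ and $k$ concludes the proof. ■

Some assumption on the rewards is needed. With one Bernoulli($3/4$) arm and one arm constant at $0.6$, UCB1 recommends the better arm with probability $3/4$ at round 2 and $9/16$ at round 4.

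## 4 Distribution-dependent comparisons

### 4.1 UCB keeps pace with uniform sampling...

**Theorem 3 (Main theorem)** *Let $0<\gamma<2\alpha$ and*
$$C>\frac1{1-\sqrt{\gamma/(2\alpha)}}\,.$$
*There exists $m_0=m_0(\alpha,\gamma,C)$ such that for all $K\ge2$, all $n$ with $m\ge m_0$ and all Bernoulli problems, UCB($\alpha$) satisfies*
$$\mathbb Er_n\le C\,\mathbb Er_n^{\rm unif}+m^{-\gamma}\sum_j\Delta_j\,.\tag{2}$$

For UCB1 one may take $(\gamma,C)=(1,\,2.01)$, or $\gamma$ arbitrarily close to 4, or $C$ arbitrarily close to 1.

Since $\tau_m\le n$, Theorem 2 gives $\mathbb Er_n\le\mathbb E\Delta_{H_m}$. It therefore suffices to prove that every arm $j$ satisfies
$$\mathbb P\{H_m=j\}\le C\,\mathbb P\{L_m=j\}+m^{-\gamma}.\tag{3}$$

As a preparation, we collect three facts on the path of one arm given its endpoint. The first two are standard (see Serfling, 1974), and the third is a time-reversed likelihood-ratio bound. We write $B_{s,p}$ for the binomial probability mass function.

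**Lemma 4** *Consider one arm, conditionally on $S(k)=w$.*

*(a) For $1\le s<k$ and $y>0$,*
$$\mathbb P\Big\{\min_{s\le s'\le k}\widehat\mu(s')\le \frac wk-y\Big\}\le\exp\Big(-\frac{2y^2s^2}{\min\{s,k-s\}}\Big),$$
*and the same bound holds for upward deviations.*

*(b) For $A,\eta>0$,*
$$\mathbb P\Big\{\exists s\le k:\ \widehat\mu(s)\le \frac wk-\sqrt{\frac As}\Big\}\le\Big(1+\frac{\ln k}{\ln(1+\eta)}\Big)e^{-2A/(1+\eta)}.$$

*(c) For every $p\in(0,1)$, the path $(s,S(s))_{s\le k}$ visits a given set $D$ with probability at most $\max_{(s,u)\in D}B_{s,p}(u)\,/\,B_{k,p}(w)$.*

**Proof:** Given their sum, the rewards are in uniformly random order, whatever the parameter of the arm. In particular, $\widehat\mu(s)$ is a reverse martingale. Apply Hoeffding's comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) either to the first $s$ rewards or to the last $k-s$. It bounds the moment generating function of $S(s)-sw/k$ by $\exp(\lambda^2\min\{s,k-s\}/8)$. Doob's inequality then gives (a). Applying (a) on the blocks $(1+\eta)^l\le s<(1+\eta)^{l+1}$ gives (b).

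For (c), take the parameter equal to $p$ and decompose according to the last visit to $D$. The probability of visiting $D$ and ending at $(k,w)$ is $\sum_{(s,u)\in D}B_{s,p}(u)\,\pi(s,u)$. Here $\pi(s,u)$ is the probability that a walk run backwards from $(k,w)$, with independent Bernoulli($p$) steps, first enters $D$ at $(s,u)$. These numbers sum to at most 1. ■

The form of the UCB index enters through one inequality. Suppose that at round $t+1>K$ arm $j$ is pulled with $s'$ previous pulls, while arm $i$ has $s\le k$ pulls. Then, for all $0\le a\le\alpha\ln t$,
$$\widehat\mu_i(s)+\sqrt{\frac as}-\sqrt{\frac ak}\ \le\ \widehat\mu_j(s')+\sqrt{\alpha\ln t}\,\Big(\frac1{\sqrt{s'}}-\frac1{\sqrt k}\Big).\tag{4}$$

We can now prove the main theorem.

**Proof:** Choose $\gamma<\gamma_1<\gamma_2<2\alpha$ and $\eta\in(0,1)$ such that
$$\frac1{1-\sqrt{\gamma_1/\gamma_2}}<C\qquad\text{and}\qquad\frac{2\alpha(1-\eta)^2}{1+\eta}>\gamma .$$
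All asymptotic notation refers to $m\to\infty$ and is uniform in $K$ and in the problem. A quantity is *negligible* if it is $o(m^{-\gamma})$.

Fix $j$. Write $H=H_m$, $L=L_m$, $S_i=S_i(m)$ and $W=\max_{i\ne j}S_i$. Let $a=\alpha\ln m$ and $b(s)=\sqrt{a/s}$. On $\{H=j\}$, inequality (4) shows that every arm $i$ satisfies, with $s_i=N_{i,\tau_m}$,
$$\widehat\mu_i(s_i)+b(s_i)-b(m)\le S_j/m .\tag{5}$$
We bound the probability of $E=\{H=j,\,L\ne j\}$. On $E$ we have $S_L=W\ge S_j$. We also have $s_L<m$, since otherwise the index would prefer $L$ to $j$.

*Step 1: the case $s_L<\eta^2m$.* Here (5) gives $\widehat\mu_L(s_L)\le\widehat\mu_L(m)-(1-\eta)b(s_L)$. Condition on all the sums and on the priority order, which determine $L$. By Lemma 4(b) and the choice of $\eta$, this case has negligible probability.

*Step 2: the case $W\ge m-m^{1/10}$.* Since $\widehat\mu_L(s)\ge1-(m-W)/s$, inequality (5) gives
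$$b(s_L)-b(m)\le(m-W)\big(1/s_L-1/m\big).$$
Dividing by $s_L^{-1/2}-m^{-1/2}>0$ yields $s_L\le4(m-W)^2/a$. For large $m$, this case is contained in the previous one.

*Step 3: the case $W\le m^{1/10}$.* Fix a value $x\le m^{1/10}$ of $S_j$. Let $x_i=x-1$ if $i$ has priority over $j$, and $x_i=x$ otherwise. We condition on the priority order and on $S_j=x$. Then $L=j$ exactly when $S_i\le x_i$ for all $i\neq j$.

Let $d=\lfloor m^{3/5}\rfloor$. We claim that $H=j$ implies $S_i(m-d)\le x_i$ for all $i\ne j$. This is clear if $s_i=m$. If $s_i<m$, then (5) gives $S_i(s_i)<x$. By convexity of $b$, it also gives $m-s_i\le2x\sqrt{m/a}\le m^{3/5}$. The claim follows.

Put $F_i=\mathbb P\{S_i\le x_i\}$ and $F_i'=\mathbb P\{S_i(m-d)\le x_i\}$, and let $Q$ and $Q'$ be their products over $i\ne j$. The conditional probability of $E$ is at most $Q'-Q$. We may assume that all $x_i\geq0$, as otherwise $Q'=0$. We may also assume that $\mu_i\le m^{-4/5}$ for all $i\neq j$, as otherwise $Q'$ is negligible by Chernoff's bound.

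Let $\omega=m^{-1/5}$. The last $d$ rewards are all zero with probability at least $1-\omega$, so $F_i'-F_i\le\omega F_i'$. Moreover, given $S_i>x_i$, mark $x_i+1$ of the successes at random. For $S_i(m-d)\le x_i$ to hold, a marked success must lie among the last $d$ positions. This has probability at most $(x+1)d/m\le\omega$, so $F_i'-F_i\le\omega(1-F_i)$. Together, these bounds give
$$\frac{F_i'}{F_i}-1\le\omega\min\Big\{2,\frac{1-F_i}{F_i}\Big\}\le3\omega(1-F_i)\le3\omega\ln\frac1{F_i}\,.$$
Hence $Q'\le Q^{1-3\omega}$. If $Q\ge m^{-2\gamma}$, then $Q'-Q=o(Q)$, and otherwise $Q'$ is negligible. After averaging, this case contributes $o(1)\,\mathbb P\{L=j\}$ plus a negligible term.

*Step 4: the remaining case.* Fix a value $w$ of $W$ with $m^{1/10}<w<m-m^{1/10}$. Let $\sigma^2=(w/m)(1-w/m)$, so that $m\sigma^2\ge m^{1/10}/2$. Let $z_1=\sqrt{2\gamma_1\ln m}$ and $z_2=\sqrt{2\gamma_2\ln m}$, and let $\phi$ be the standard normal density. Stirling's formula gives
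$$B_{s,p}(u)=\frac{1+o(1)}{\sigma\sqrt s}\ \phi\Big(\frac{u-sp}{\sigma\sqrt s}\Big)\tag{6}$$
uniformly for $\eta^2m\le s\le m$, $|p-w/m|\le3z_2\sigma/\sqrt m$ and $|u-sp|\le5z_2\sigma\sqrt s$. The relative error is $O\big(z_2^3/(\sigma\sqrt m)\big)$.

For $v\ge0$, let $q(v)$ be the probability that a path conditioned on $S(m)=w$ visits
$$D_v=\Big\{(s,u):\ \eta^2m\le s\le m,\ \ \frac us+b(s)-b(m)\le\frac wm-\frac{v\sigma}{\sqrt m}\Big\}.$$
By (5) and the independence of $S_j$ and $W$, the remaining part of $E$ has, given $W=w$, probability at most
$$\Sigma=\sum_{x\le w}B_{m,\mu_j}(x)\,q(v_x),\qquad\text{where}\quad v_x=\frac{w-x}{\sigma\sqrt m}\,.$$

For $v\le z_2$, we apply Lemma 4(c) with $p=w/m+(z_2-v)\sigma/\sqrt m$. Let $(s,u)\in D_v$ and $\rho=\sqrt{s/m}\in[\eta,1]$. Since $\gamma_2<2\alpha$, we have $\sqrt a/\sigma\ge2\sqrt a\ge z_2+1$ for large $m$. Therefore
$$\frac{sp-u}{\sigma\sqrt s}\ge\rho z_2+(1-\rho)\frac{\sqrt a}\sigma\ge z_2+1-\rho .$$
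Once $z_2\ge1/\eta$, we have $\phi(z_2+1-\rho)\le\rho\,\phi(z_2)$. By (6) and unimodality, $B_{s,p}(u)\le(1+o(1))\phi(z_2)/(\sigma\sqrt m)$. Thus
$$q(v)\le(1+o(1))\frac{\phi(z_2)}{\phi(z_2-v)}=(1+o(1))\,e^{-z_2v+v^2/2}.\tag{7}$$
In particular $q(v)\le q(z_2)\le2m^{-\gamma_2}$ for $v\ge z_2$. The terms of $\Sigma$ with $v_x>z_2$ therefore have a negligible sum, and we discard them.

Let $z=(w-m\mu_j)/(\sigma\sqrt m)$. If $|z|\le3z_2$, then (6) and (7) bound each remaining term by
$$\frac{1+o(1)}{\sigma\sqrt m}\ \phi(z)\,e^{-(z_2-z)v_x}.\tag{8}$$
There are three possibilities.

- If $z_1<|z|\le3z_2$, the monotone function $v\mapsto\phi(z)e^{-(z_2-z)v}$ is at most $m^{-\gamma_1}$ at $v=0$ and at most $m^{-\gamma_2}$ at $v=z_2$. The sum is $O(z_2m^{-\gamma_1})$, which is negligible.
- If $|z|>3z_2$, moving $\mu_j$ until $|z|=3z_2$ can only increase each remaining $B_{m,\mu_j}(x)$. The sum is again negligible.
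- If $|z|\le z_1$, the geometric series (8) sums to at most $(1+o(1))\phi(z)/(z_2-z_1)$. On the other hand, (6) gives
$$\mathbb P\{S_j>w\}\ge(1-o(1))\int_0^1\phi(z+y)\,\mathrm dy\ge(1-o(1))\frac{\phi(z)}{z_1}\,.$$

In all cases,
$$\Sigma\le(1+o(1))\frac{z_1}{z_2-z_1}\,\mathbb P\{S_j>w\}+o(m^{-\gamma}).$$
We average over $w$ and use $\{S_j>W\}\subset\{L=j\}$. The four steps then give
$$\mathbb P\{H=j\}\le\mathbb P\{L=j\}+\mathbb P(E)\le\Big(\frac{z_2}{z_2-z_1}+o(1)\Big)\mathbb P\{L=j\}+o(m^{-\gamma}).$$
This proves (3), because $z_1/z_2=\sqrt{\gamma_1/\gamma_2}$. ■

### 4.2 ... and overtakes it as soon as there are three arms

The worst-case simple regret of uniform sampling is of order $m^{-1/2}$. The next theorem covers the problems that come within a small power of $m$ of this worst case.

**Theorem 5** *Let $K\ge3$, $\alpha>1/4$ and $\varepsilon\in(0,1/2)$. There exist $\gamma>0$ and $m_0$ such that, for all $n$ with $m\ge m_0$ and all Bernoulli problems with*
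$$\varepsilon\le\mu^*\le1-\varepsilon\qquad\text{and}\qquad\mathbb Er_n^{\rm unif}\ge m^{-1/2-\gamma},$$
*UCB($\alpha$) satisfies $\mathbb Er_n<\mathbb Er_n^{\rm unif}$.*

Three arms are necessary. Let $K=2$ and $\mu_1+\mu_2=1$. Read a success as a vote for the pulled arm and a failure as a vote for the other one. Whatever the allocation, the votes are independent and correct with probability $\mu^*$. By the Neyman–Pearson lemma, no symmetric forecaster beats the majority vote, which is what uniform sampling recommends at even rounds.

The proof compares both forecasters with an oracle that sees slightly more than $m$ rewards of every arm. Uniform sampling can disagree with the oracle whenever two arms are fairly close. UCB disagrees only when two arms are much closer, or when all $K$ arms are close. For $K\ge3$, the last event is rare.

**Proof:** By Theorem 2 we may take $n=Km$. Let $\kappa\ge2$ be a large constant and $\lambda>0$ a small one, to be chosen in this order. Put
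$$\ell=\sqrt{m/\ln m},\qquad d=\lceil\kappa^2\ell^2\rceil,\qquad k=m+d,\qquad S_i=S_i(k),\qquad S=(S_1,\dots,S_K).$$
The positive constants $c,C$ depend only on $(\alpha,K,\varepsilon)$ and may change from line to line. The constants $C_\kappa$ may also depend on $\kappa$. We take $m$ large in terms of all constants.

*Step 1: reduction.* Let $J'=J_{\min\{n,\tau_k\}}$. By Theorem 2, $\mathbb Er_n\le\mathbb E\Delta_{J'}$. Both $J'$ and $L_m$ use only the first $k$ rewards of each arm. Lemma 1, applied twice with $A'=L_k$, gives
$$\mathbb Er_n^{\rm unif}-\mathbb Er_n\ge\sum_{\mu_i>\mu_j}(\mu_i-\mu_j)\big(T_{ij}(L_m)-T_{ij}(J')\big),\tag{9}$$
where $T_{ij}(A)=\mathbb E\big[g_{ij}(S_i-S_j)\,\mathbb I_{\{L_k=i,\,A=j\}}\big]$.

*Step 2: three conditional estimates.* Let $i,j,l$ be distinct arms, and condition on a value of $S$ in which $S_i$ is maximal. We claim that
$$\mathbb P\{H_k=j\mid S\}\le Ce^{-c(S_i-S_j)/\ell}+m^{-c},\tag{10}$$
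$$\mathbb P\{\tau_k>n\mid S\}\le C_\kappa\,e^{-c(S_i-S_j)/\ell}\,e^{-c(S_i-S_l)/\ell}+m^{-c}.\tag{11}$$
If in addition $S_i/k\in[\varepsilon/2,1-\varepsilon/2]$ and $S_i-S_j\le\kappa\ell$, we claim that
$$\mathbb P\{S_j(m)>S_{j'}(m)\text{ for all }j'\ne j\mid S\}\ge c .\tag{12}$$

Let $a=(\alpha/2)\ln m$, $b(s)=\sqrt{a/s}$ and
$$G_i=k\max_{s\le k}\big(\widehat\mu_i(k)-\widehat\mu_i(s)-b(s)+b(k)\big).$$
We first show that, for $u\geq 0$,
$$\mathbb P\{G_i\ge u\ell\mid S\}\le Ce^{-cu}+m^{-c}.\tag{13}$$
We may assume $u\ge1$. For $s<k/2$ we have $b(s)-b(k)\ge b(s)/4$, so these values of $s$ contribute at most $m^{-c}$ by Lemma 4(b). For $s\ge k/2$ we use $k(b(s)-b(k))\ge c(k-s)/\ell$. On the block $(\nu-1)u\ell^2\le k-s\le\nu u\ell^2$, where $\nu=1,2,\dots$, the event requires $k(\widehat\mu_i(k)-\widehat\mu_i(s))\ge c\nu u\ell$. By Lemma 4(a) this has probability at most $e^{-c\nu u}$. Summing over $\nu$ proves (13).

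If $H_k=j$, then (4) gives $G_i\ge S_i-S_j$. This proves (10).

If $\tau_k>n$, then at time $\tau_k$ every arm has more than $n-(K-1)k=k-Kd$ pulls. So arm $l$ was pulled with $s'=k-Kd$ previous pulls, at some round $t+1$ with $s'\le t<\tau_k\le Kk$. By (4),
$$S_i-S_l\le G_i+k\big(\widehat\mu_l(s')-\widehat\mu_l(k)\big)+C\kappa^2\ell .$$
By Lemma 4(a), the middle term exceeds $u\ell$ with probability at most $e^{-cu^2/\kappa^2}\le C_\kappa e^{-u}$. With (13), this gives
$$\mathbb P\{\tau_k>n\mid S\}\le C_\kappa e^{-c(S_i-S_l)/\ell}+m^{-c}.$$
The same bound holds with $j$ in place of $l$. The smaller of the two implies (11), after halving $c$.

For (12), write $S_{j'}(m)=(m/k)S_{j'}+Z_{j'}$. Given $S$, the $Z_{j'}$ are independent centered hypergeometric variables with variances at most $d/4$. For $j'\ne j$, Chebyshev's inequality gives $Z_{j'}\le\sqrt d$ with probability at least $3/4$. The variance of $Z_j$ is at least $cd$, so the central limit theorem for hypergeometric variables gives $Z_j\ge3\sqrt d$ with probability at least $c$. As $\sqrt d\ge\kappa\ell$, these events together imply the event in (12).

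*Step 3: summation over $S$.* Let $f_j$ and $F_j$ be the mass function and the distribution function of $S_j$. Let $M=\lambda\ell\ln m$ and
$$\mathcal W_j=\{w\in\mathbb Z:\ |w-k\mu^*|\le M,\ |w-k\mu_j|\le2M\}.$$
The ratio of consecutive binomial probabilities is
$$\frac{f_j(x)}{f_j(x-1)}=1+\frac{(k+1)\mu_j-x}{x(1-\mu_j)}\,.$$
Since $M/m=\lambda/\ell$, it follows that
$$e^{-C\lambda y/\ell}\le\frac{f_j(w-y)}{f_j(w)}\le e^{C\lambda y/\ell}\qquad\text{for }w\in\mathcal W_j\text{ and integers }0\le y\le M.\tag{14}$$
Fix a pair with $\mu_i>\mu_j$, write $g=g_{ij}$, and set
$$\Gamma_{ij}=\ell\sum_{w\in\mathcal W_j}f_i(w)f_j(w)\prod_{j'\ne i,j}F_{j'}(w).$$

To bound $T_{ij}(L_m)$ from below, keep only the outcomes where $i$ has top priority, $S_i$ is maximal and lies in $\mathcal W_j$, and $\ell\le S_i-S_j\le\kappa\ell$. If $\lambda\kappa\le1$, then (12) and (14) give
$$T_{ij}(L_m)\ge c\kappa\,g(\ell)\,\Gamma_{ij}.\tag{15}$$

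To bound $T_{ij}(J')$ from above, choose a third arm $l$. We use $\{J'=j\}\subset\{H_k=j\}\cup\{\tau_k>n\}$ together with (10) and (11). The following contributions total at most $m^{-\beta}$, for some $\beta>0$ depending on $\lambda$:

- the additive terms $m^{-c}$;
- the outcomes where some $|S_{j'}-k\mu_{j'}|$ exceeds $M$, by Hoeffding's inequality;
- the outcomes where $S_i-S_j>M$ and, in the term coming from (11), those where $S_i-S_l>M$.

In what remains, $w=S_i$ lies in $\mathcal W_j$. In the term coming from (11), it also lies in $\mathcal W_l$.

By concavity, $g(y)\le(1+y/\ell)g(\ell)$. For $\lambda$ small, (14) therefore gives
$$\sum_{0\le y\le M}g(y)\,e^{-cy/\ell}f_j(w-y)\le C\,g(\ell)\,\ell f_j(w).$$
For $w\in\mathcal W_l$, summing (14) over $0\le y\le\ell/\lambda$ shows that $F_l(w)\ge c(\ell/\lambda)f_l(w)$. Hence
$$\sum_{0\le y\le M}e^{-cy/\ell}f_l(w-y)\le C\ell f_l(w)\le C\lambda F_l(w).$$
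The third arm thus supplies a factor $\lambda$, and we obtain
$$T_{ij}(J')\le(C+C_\kappa\lambda)\,g(\ell)\,\Gamma_{ij}+m^{-\beta}.\tag{16}$$
With the constants of (15) and (16), choose $\kappa$ so that $c\kappa\ge C+2$. Then choose $\lambda$ small enough for the above and so that $C_\kappa\lambda\le1$. This gives
$$T_{ij}(L_m)-T_{ij}(J')\ge g_{ij}(\ell)\,\Gamma_{ij}-m^{-\beta}.\tag{17}$$

*Step 4: conclusion.* Let $\delta=\sqrt{2\alpha\ln m/m}$, and fix $\gamma'\in(1/2,2\alpha)$. The pairs with $\Delta_j>\delta$ contribute at least $-\mathbb P\{\Delta_{J'}>\delta\}$ to (9). Since $\tau_m\le\min\{n,\tau_k\}$, Theorem 2 together with (3) and (1) gives
$$\mathbb P\{\Delta_{J'}>\delta\}\le\mathbb P\{\Delta_{H_m}>\delta\}=O(m^{-\gamma'}).$$
For the other pairs we use (17) and $\mu_i-\mu_j\le\delta$. So there is $\beta'>0$ such that
$$\mathbb Er_n^{\rm unif}-\mathbb Er_n\ge\sum_{\mu_i>\mu_j,\ \Delta_j\le\delta}(\mu_i-\mu_j)\,g_{ij}(\ell)\,\Gamma_{ij}-m^{-1/2-\beta'}.\tag{18}$$

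It remains to find one large term. Take $\gamma\le\min\{\alpha,\lambda^2/2\}$. By assumption and (1), some arm $j$ has $\Delta_je^{-m\Delta_j^2}\ge m^{-1/2-\gamma}/K$. For large $m$ this forces
$$m^{-1/2-\gamma}/K\le\Delta_j\le\sqrt{2\gamma\ln m/m}\le\delta .$$
Let $i$ be a best arm. Since $\theta_{ij}\le1-\Delta_j$, we have $g_{ij}(\ell)\ge m^{-2\gamma}$.

The integers $w$ with $\sqrt k\le w-k\mu^*\le2\sqrt k$ belong to $\mathcal W_j$, and their total $f_i$-mass is at least $c$. For these $w$, Chebyshev's inequality gives $F_{j'}(w)\ge3/4$ for all $j'$, and Stirling's formula gives $f_j(w)\ge cm^{-1/2-C\gamma}$. Hence $\Gamma_{ij}\ge cm^{-C\gamma}/\sqrt{\ln m}$.

The term $(i,j)$ of (18) is therefore at least $m^{-1/2-C\gamma}$. Choosing $\gamma<\beta'/C$ concludes the proof. ■

## 5 Distribution-free and lower bounds

### 5.1 Worst-case simple regret

Apply Theorem 3 to UCB1 with $\gamma=7/2$, and use the distribution-free bound for uniform sampling of Bubeck et al. (2011, Corollary 3). On Bernoulli problems, this gives $\mathbb Er_n=O\big(\sqrt{K\ln K/n}\big)$ whenever $K\le m^3$ and $m\geq m_0$. The factor $\sqrt{\ln n}$ in their bound for UCB is thus replaced by $\sqrt{\ln K}$. For fixed $K\geq3$ more is true.

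**Corollary 6** *Let $K\ge3$ and $\alpha>1/4$. For all large $n$, UCB($\alpha$) satisfies*
$$\max_{\mu\in[0,1]^K}\mathbb Er_n<\max_{\mu\in[0,1]^K}\mathbb Er_n^{\rm unif}.$$

In contrast, Schlag (2006) showed that uniform sampling is minimax for two arms.

**Proof:** Both regrets are continuous in $\mu$, so the maxima exist. By the central limit theorem at $\mu=(1/2+m^{-1/2},1/2,\dots,1/2)$, the right-hand side is at least $c_0/\sqrt m$ for some $c_0>0$. Theorem 3, with an exponent in $(1/2,2\alpha)$, gives
$$\mathbb Er_n\le C\,\mathbb Er_n^{\rm unif}+o(m^{-1/2})\tag{19}$$
uniformly in $\mu$.

If $\mu^*\notin[\varepsilon,1-\varepsilon]$, Chebyshev's inequality gives $\mathbb P\{L_m=j\}\le(2\varepsilon+\Delta_j)/(m\Delta_j^2)$ for each suboptimal $j$. Hence $\mathbb Er_n^{\rm unif}\le K\big(\sqrt{2\varepsilon/m}+1/m\big)$. Choose $\varepsilon$ with $CK\sqrt{2\varepsilon}<c_0/2$. By (19), every problem not covered by Theorem 5 then has $\mathbb Er_n<c_0/\sqrt m$. On all the other problems, $\mathbb Er_n<\mathbb Er_n^{\rm unif}$. ■

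### 5.2 Lower bounds

Let $K=2$. Say that a forecaster *keeps pace with exponent $\gamma$* if its simple regret satisfies (2) on all Bernoulli problems, for some $C$ and all large $n$. The two statements below follow from standard changes of measure. Close analogues for regret tails are due to Fan and Glynn (2021) and to Simchi-Levi, Zheng and Zhu (2023), respectively.

**Theorem 7** *(i) Whatever its recommendation rule, UCB($\alpha$) does not keep pace with any exponent $\gamma>2\alpha$.*

*(ii) Every forecaster that keeps pace with an exponent $\gamma>0$ satisfies*
$$\sup_\mu\mathbb ER_n\ge\big(1/8-o(1)\big)\sqrt{\gamma\,m\ln m}\,.$$

Thus the threshold $2\alpha$ of Theorem 3 is exact. Also, the factor $\sqrt{\ln n}$ in the worst-case cumulative regret of UCB is necessary for keeping pace. Strategies with cumulative regret $O(\sqrt n)$, such as EXP3, cannot keep pace with any recommendation rule.

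**Proof:** Here $J_n$ denotes the recommendation of the forecaster considered, and $\mathrm{kl}$ the Kullback–Leibler divergence between Bernoulli distributions.

(i) Let $\mu=(1/2,1/2-\Delta)$ and $\mu'=(1/2,1/2+\Delta^2)$. Fix $\gamma'\in(2\alpha,\gamma)$, and take $\Delta>0$ so small that $\alpha\,\mathrm{kl}(\mu_2,\mu_2')/\Delta^2<\gamma'$.

Both arms are pulled infinitely often, since the index of an abandoned arm would tend to infinity while the other stays bounded. Under $\mu$, the law of large numbers and the form of the index then give $\limsup N_{2,n}/\ln n\le\alpha/\Delta^2$ almost surely. By the same law, the log-likelihood ratio of $\mu$ to $\mu'$ after $n$ rounds is at most $\gamma'\ln n$ with probability tending to 1.

If (2) holds at $\mu$, then $\mathbb P_\mu\{J_n=1\}\to1$. Hence $\mathbb P_{\mu'}\{J_n=1\}\ge(1-o(1))n^{-\gamma'}$. In view of (1), this contradicts (2) at $\mu'$.

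(ii) Let $\Delta=\sqrt{\gamma\ln m/m}$, $\mu=(1/2,1/2-\Delta)$ and $\mu'=(1/2,1/2+\Delta)$. By (1) and (2), the error probability is at most $(C+1)m^{-\gamma}$ on both problems. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), the two error probabilities sum to at least
$$\tfrac12\exp\big(-\mathrm{kl}(\mu_2,\mu_2')\,\mathbb E_\mu N_{2,n}\big).$$
The claim follows from $\mathrm{kl}(\mu_2,\mu_2')=(8+o(1))\Delta^2$ and $\mathbb E_\mu R_n=\Delta\,\mathbb E_\mu N_{2,n}$. ■

## 6 Conclusion and open problems

On Bernoulli problems, UCB pays for its small cumulative regret only through the polynomial floor and a constant factor, when measured against uniform sampling. With at least three arms and many rounds, it is the better explorer on the hardest problems.

Three questions remain. First, we have not made the thresholds $m_0$ explicit, and the simulations of Bubeck et al. (2008) recommend the empirical best arm. Our results therefore do not certify those particular experiments, and a version of Theorem 3 for that recommendation would be of interest. Second, the exponent in Theorem 5 is small, and we do not know how close to the floor the strict improvement persists. Third, Theorem 2 fails for general distributions on $[0,1]$, so extending the comparison to them needs another argument.

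## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23:553–562, 1952.

R. E. Bechhofer and R. V. Kulkarni. Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations. In *Statistical Decision Theory and Related Topics III*, 1982.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration for multi-armed bandit problems. Early version of arXiv:0802.2655, 2008.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412:1832–1852, 2011.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Q. Han, K. Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

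W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

G. Imbens, C. Qin, and S. Wager. Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329, 2025.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In *Advances in Neural Information Processing Systems*, 2021.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

K. Schlag. Eleven – tests needed for a recommendation. Technical Report ECO2006/2, European University Institute, 2006.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2:39–48, 1974.

D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. Preprint, 2023.

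P.-A. Wang, K. Ariu, and A. Proutiere. On universally optimal algorithms for A/B testing. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.
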